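\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sonc}{\mathrm{sonc}}
\DeclareMathOperator{\relinter}{relint}
\DeclareMathOperator{\myspan}{span}

\title[Cutting the moment cone out of the dual SONC cone]{Lower bounds for
cutting the moment cone out of the dual SONC cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dual of the cone of sums of non-negative circuit polynomials (SONC)
is described by one system of polynomial inequalities. For univariate
quartics, one further inequality cuts out the moment cone. We study how far
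this extends to $n$ variables and degree $2d$. In Hilbert's cases, exactly
$\binom{n+d}{n}-2$ further inequalities are needed. In all other cases, every
description of the moment cone as a union of solution sets of finite systems of
polynomial inequalities needs at least $(3/2)^{B/924}$ systems, where
$B=\binom{n+2d-2}{n-1}$. This holds for systems of any length and degree, and
even if the description may fail on a null set. For $n$ proportional to $d$,
the bound is exponential in the dimension of the cone. For $d\ge2$, the SONC cone
itself needs at least $(3/2)^{\binom{n+d-3}{n-1}}$ systems.
\end{abstract}

\maketitle

\section{Introduction}

Every cone of certificates for non-negative polynomials yields, by duality,
necessary conditions for the truncated moment problem. For sums of squares, the
condition is that the moment matrix is positive semidefinite. For the sums of
non-negative circuit polynomials (SONC) of Iliman and de Wolff \cite{IdW}, the
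conditions were determined by Dressler, Naumann and Theobald \cite{DNT}. Both
kinds of conditions amount to finitely many polynomial inequalities in the
moments. We ask how much has to be added to make them sufficient.

Let $n,d\ge1$ and $\mathcal{A}=\{\alpha\in\N_0^n:|\alpha|\le2d\}$, and set
\[
  D=|\mathcal{A}|=\binom{n+2d}{n},\qquad N=\binom{n+d}{n},\qquad
  B=\binom{n+2d-2}{n-1}.
\]
A vector $v\in\R^{\mathcal{A}}$ acts on polynomials by
$v(\sum c_\alpha x^\alpha)=\sum c_\alpha v_\alpha$. The \emph{moment cone}
$M_{n,2d}\subseteq\R^{\mathcal{A}}$ is the dual of the cone of non-negative
polynomials of degree at most $2d$. It is the closure of the convex cone of
moment vectors of measures on $\R^n$. By \emph{Hilbert's cases} we mean $n=1$,
$d=1$ and $(n,d)=(2,2)$. Exactly in these cases, all non-negative polynomials
are sums of squares \cite{Hi}.

A \emph{circuit} in $\mathcal{A}$ consists of affinely independent points
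$\alpha(1),\ldots,\alpha(k)\in\mathcal{A}\cap(2\N_0)^n$, $k\ge2$, and a point
$\beta=\sum\lambda_i\alpha(i)\in\mathcal{A}$ with $\lambda_i>0$ and
$\sum\lambda_i=1$. The cone $C_{\sonc}(2d)$ is generated by the squares of
monomials and the non-negative polynomials supported on a circuit.
Katth\"an, Naumann and Theobald \cite[Theorem~3.5]{KNT} removed the quantifiers from
the description of its dual in \cite[Theorem~3.1]{DNT}: we have
$v\in(C_{\sonc}(2d))^*$ if and only if
\begin{equation}\label{eq:dual}
  v_\alpha\ge0\ \text{ for all even }\alpha,\qquad
  |v_\beta|\le\prod_{i=1}^k v_{\alpha(i)}^{\lambda_i}\ \text{ for all circuits.}
\end{equation}
Taking suitable even powers turns these conditions into polynomial
inequalities. For univariate quartics, it is shown in \cite[Section~3]{DNT} that
\begin{equation}\label{eq:quartic}
  M_{1,4}=(C_{\sonc}(4))^*\cap\{v:\det(v_{i+j})_{0\le i,j\le2}\ge0\}.
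\end{equation}
By quantifier elimination, an analogue of \eqref{eq:quartic} exists for all $n$
and $d$ if case distinctions are allowed. The following quantity counts the cases.

\begin{definition}
A subset of a finite-dimensional real vector space is \emph{basic} if it is the
solution set of finitely many polynomial inequalities, each strict or
non-strict. For a semialgebraic set $S$, let $t(S)$ be the least number of
basic sets whose union is $S$.
\end{definition}

Neither the number of inequalities in a system nor their degrees are
restricted, and $t((C_{\sonc}(2d))^*)=1$. Our main result is that outside
Hilbert's cases
\[
  t(M_{n,2d})\ \ge\ (3/2)^{B/924},
\]
and that the same bound holds for every semialgebraic set which agrees with
$M_{n,2d}$ almost everywhere, see Theorem~\ref{th:main}. In these cases
$B\ge\sqrt D$, and $B$ has order $D$ if $n$ is proportional to $d$.
Quantifier elimination matches the bound up to a polynomial in the exponent
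(Corollary~\ref{co:main}). In Hilbert's cases, we show that the analogue of
\eqref{eq:quartic} needs exactly $N-2$ further inequalities, see
Theorem~\ref{th:hilbert}. We also show that for $d\ge2$ the description
\eqref{eq:dual} has no primal counterpart, since
$t(C_{\sonc}(2d))\ge(3/2)^{\binom{n+d-3}{n-1}}$, see Theorem~\ref{th:primal}.

The closest earlier results concern semidefinite descriptions. Scheiderer
\cite{Sch} proved that outside Hilbert's cases $M_{n,2d}$ is not a spectrahedral
shadow. Averkov \cite{Av} deduced that in these cases the SONC conditions and the
moment matrix together do not describe $M_{n,2d}$. These results do not address
general polynomial inequalities. Boundary hypersurfaces which pass through the
interior of a convex set were used as obstructions by Nie \cite{Nie} for
non-negative polynomials and by Sinn \cite{Sinn} for orbitopes. Such an argument
excludes a description by a single system. We do not know of an earlier lower
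bound for $t(M_{n,2d})$ which grows with $n$ or $d$.

Our proof uses two known ideas. Bounding numbers of inequalities and of
basic sets by means of fans goes back to Br\"ocker (see \cite{Br,ABR}), and
Lemma~\ref{le:fan} is an elementary instance of that method. Faces of the moment
cone supported on grids were used by di~Dio and Kummer \cite{dDK} to bound
Carath\'eodory numbers. The new steps are to show that obstructions
along a chain of faces multiply, and to find a chain which carries at least
$B/924$ of them.

Section~\ref{se:chains} proves the lower bound for chains of faces in a general
cone. Section~\ref{se:moment} applies it to the moment cone and then treats
Hilbert's cases. Section~\ref{se:primal} deals with the primal SONC cone.

\section{Basic sets and chains of faces}\label{se:chains}

Let $\sigma\in\{\pm1\}^m$. We say that a statement about $\eta\in\R^m$ holds
\emph{near $\sigma$} if it holds for all sufficiently small $\sigma_1\eta_1>0$,
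all sufficiently small $\sigma_2\eta_2>0$, and so on, where each bound may depend
on the values of the preceding variables. Finitely many statements which hold near
$\sigma$ also hold simultaneously near $\sigma$. In particular, a statement and its
negation cannot both hold near $\sigma$. We regard $\{\pm1\}^m$ as a
multiplicative group.

\begin{lemma}\label{le:fan}
Let $\varphi:\R^m\to W$ be a polynomial map, and let $S\subseteq W$ be a basic
set given by $q$ inequalities. For each $\sigma$, either $\varphi\in S$ near
$\sigma$ or $\varphi\notin S$ near $\sigma$. The set of all $\sigma$ of the first
kind is empty or a coset of a subgroup of index at most $2^q$.
\end{lemma}

\begin{proof}
Write a non-zero polynomial $g(\eta)$ as $\eta_m^{\gamma_m}(g_0+\eta_mg_1)$,
where $g_0$ is a non-zero polynomial in $\eta_1,\ldots,\eta_{m-1}$. Induction on
$m$ gives $\gamma\in\N_0^m$ and $c\in\{\pm1\}$ such that, for every $\sigma$,
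the sign of $g$ near $\sigma$ is $c\,\sigma^\gamma$. Apply this to the defining
polynomials of $S$ composed with $\varphi$. Each inequality then either holds or
fails near $\sigma$, and it holds for no $\sigma$, for all $\sigma$, or on a coset of
index two. The same is true if the composition is the zero polynomial.
\end{proof}

The obstruction that we use is a polynomial curve which runs in the boundary of
a convex cone and then enters its interior. It is convenient to define it
dually.

\begin{definition}
A \emph{switch} of a closed convex cone $Q$ is a family $w_u$ of linear
functionals on $\myspan Q$, depending polynomially on $u\in\R$, with the following
property. For all $u\ne0$ of small absolute value, $w_u$ is non-negative on $Q$,
and $w_u$ has a zero in $Q\setminus\{0\}$ if and only if $u>0$.
\end{definition}

\begin{example}\label{ex:quartic}
Let $E$ be the cone of non-negative polynomials $c_0+c_1z^2+c_2z^4$. Then
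$w_u=(z^2-u)^2$ is a switch of $E^*$. For $u>0$, it vanishes on the evaluation
at $\sqrt u$. For $u<0$, its three coefficients are positive, so it is an interior
point of $E$.
\end{example}

For faces $F\subseteq G$ of a convex cone, let $Q(F,G)$ be the cone of those linear
functionals on $\myspan G$ which are non-negative on $G$ and vanish on $F$.

\begin{thm}\label{th:chain}
Let $K\subseteq W$ be a closed, pointed, full-dimensional semialgebraic convex
cone with faces $\{0\}=F_0\subseteq F_1\subseteq\cdots\subseteq F_l$.
Assume that $k$ of the cones $Q(F_{j-1},F_j)$ have a switch. Then
$t(S)\ge(3/2)^k$ for every semialgebraic set $S\subseteq W$ which differs from $K$
in a null set.
\end{thm}

\begin{proof}
By extending the chain, we may assume $F_l=K$. Put $Q_j=Q(F_{j-1},F_j)$, and call
$z\in\myspan F_j$ \emph{positive} if $f(z)>0$ for all
$f\in Q_j\setminus\{0\}$. This is an open condition. Fix points
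$e_j\in\relinter F_j$, which are positive. We first show that
\begin{equation}\label{eq:step}
  a\in\relinter F_{j-1},\ z\text{ positive}\quad\Longrightarrow\quad
  a+\varepsilon z\in\relinter F_j\ \text{ for all small }\varepsilon>0.
\end{equation}
Since $a\in F_j$, it suffices to find one such $\varepsilon$. If there is none, then
separation gives a non-zero functional $f$ on $\myspan F_j$ with $f\ge0$ on $F_j$
and $f(a+\varepsilon z)\le0$ for all $\varepsilon>0$. Then $f(a)=0$, so $f\in Q_j$,
and $f(z)\le0$. This contradicts the positivity of $z$.

Let $U$ be the set of the $k$ given indices. For $j\in U$, represent the switch by a
polynomial curve $w_j(u)$ in $\myspan F_j$ and put $z_j=w_j(u_j)+y_je_j$. For
$j\notin U$ put $z_j=e_j$. Consider the polynomial maps
\[
  \varphi_j=\varepsilon_1^2z_1+\cdots+\varepsilon_j^2z_j\in\myspan F_j,\qquad
  \varphi=\varphi_l+\zeta,\quad\zeta\in W.
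\]
We order the variables as $u_1,y_1,\varepsilon_1,\ldots,u_l,y_l,\varepsilon_l$,
followed by the coordinates of $\zeta$, and we omit $u_j,y_j$ for $j\notin U$.
Given a sign vector $\sigma$ for these variables, call $j\in U$ \emph{bad} if
$\sigma$ prescribes $u_j>0$ and $y_j<0$. Let $T$ be the set of sign vectors
without a bad index.

If $j$ is not bad, then $z_j$ is positive near $\sigma$. Indeed, for $u_j<0$ the
point $w_j(u_j)$ is positive and $y_j$ is small, and for $u_j,y_j>0$ we have
$f(z_j)\ge y_jf(e_j)$ for all $f\in Q_j$. For $\sigma\in T$, induction with
\eqref{eq:step} therefore gives $\varphi_j\in\relinter F_j$ for all $j$. Hence
$\varphi\in K$ near $\sigma$.

Now let $j$ be a bad index for $\sigma$. Choose $f\in Q_j\setminus\{0\}$
with $f(w_j(u_j))=0$. Since $f$ vanishes on $\myspan F_{j-1}$, we get
$f(\varphi_j)=\varepsilon_j^2y_jf(e_j)<0$. As $F_j$ is a face, we have
$K\cap\myspan F_j=F_j$, and so $\varphi_j\notin K$. The complement of $K$ is open.
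Thus adding the remaining summands one at a time shows that $\varphi\notin K$ near
$\sigma$.

The symmetric difference of $S$ and $K$ is a semialgebraic null set, so it lies in
the zero set of a polynomial $g\ne0$. Because of the summand $\zeta$, the polynomial
$g\circ\varphi$ is non-zero, and hence it does not vanish near any $\sigma$. It
follows that $\varphi\in S$ near $\sigma$ if and only if $\sigma\in T$. By
Lemma~\ref{le:fan}, the set $T$ is a union of at most $t(S)$ cosets.

For $j\in U$, project such a coset to the signs of $(u_j,y_j)$. The image is a coset
in $\{\pm1\}^2$ which misses $(1,-1)$, so it has at most two elements. Each coset
therefore contains at most the fraction $2^{-k}$ of all sign vectors. Since $T$
contains the fraction $(3/4)^k$, we obtain $t(S)\ge(3/2)^k$.
\end{proof}

\section{The moment cone}\label{se:moment}

We now turn to $M_{n,2d}$ and prove the following bound.

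\begin{thm}\label{th:main}
Let $n,d\ge2$ and $(n,d)\ne(2,2)$. Every semialgebraic set
$S\subseteq\R^{\mathcal{A}}$ which differs from $M_{n,2d}$ in a null set satisfies
\[
  t(S)\ \ge\ (3/2)^{B/924},\qquad B=\binom{n+2d-2}{n-1}.
\]
\end{thm}

Before the proof, we record some consequences.

\begin{cor}\label{co:main}
Let $n,d\ge2$ and $(n,d)\ne(2,2)$.
\begin{enumerate}
\item If $M_{n,2d}=(C_{\sonc}(2d))^*\cap(S_1\cup\cdots\cup S_q)$ with basic sets
$S_i$, then $q\ge(3/2)^{B/924}$.
\item Suppose that a finite decision tree branches on signs of polynomials in $v$
and decides whether $v$ is the moment vector of a measure on $\R^n$. Then it has at
least $(3/2)^{B/924}$ accepting leaves.
\item We have $(3/2)^{\sqrt D/924}\le t(M_{n,2d})\le(2dD)^{O(nD^2)}$. For $n=2d$, we
have $t(M_{n,2d})\ge(3/2)^{D/3696}$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), note that $(C_{\sonc}(2d))^*\cap S_i$ is basic by \eqref{eq:dual}. For (2),
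each leaf is reached on a basic set, and the accepted set differs from $M_{n,2d}$
only in boundary points.

For (3), put $h=n+2d\ge7$. Then
\[
  \frac BD=\frac{2nd}{h(h-1)},
\]
which exceeds $1/4$ for $n=2d$. In general $B\ge h-2$ and $2nd\ge2(h-2)$, which gives
$B^2\ge D$. For the upper bound we use Renegar's theorem \cite{Ren}: an existential
formula with $l$ free variables, $q$ quantified variables and $m$ polynomials of degree
at most $\delta\ge2$ defines a union of $(m\delta)^{O(lq)}$ basic sets. By
Carath\'eodory's theorem and the description of $M_{n,2d}$ recalled next, it applies
with $l=m=D$, $q=(n+1)D$ and $\delta=2d$.
\end{proof}

We identify polynomials of degree at most $2d$ with forms of degree $2d$ in
$x_0,\ldots,x_n$. Then $M_{n,2d}$ consists of the finite sums of evaluations at
points of $\R^{n+1}$ (see \cite{Rez}). It is closed, pointed, full-dimensional and
semialgebraic. For a closed subset $X$ of the real projective space $\PP^n$, let
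$F(X)$ be the cone generated by the evaluations at points of $X$, with
$F(\emptyset)=\{0\}$. If a form of degree $2d$ is non-negative on $X$ and has zero set
$X'$ in $X$, then $F(X')$ is a face of $F(X)$. If $X'\subseteq X$ both define faces,
then $Q(F(X'),F(X))$ consists of the restrictions to $X$ of the forms which are
non-negative on $X$ and vanish on $X'$.

For $Z\subseteq\R^n$, we write $F(Z)$ for $F(\overline Z)$, where $\overline Z$ is the
Euclidean closure in $\PP^n$. Further, $P_e(Z)$ denotes the cone of non-negative
functions on $Z$ which are restrictions of polynomials of degree at most $e$.

The first lemma provides long chains of faces. Write $n=m+s$ and $x=(p,z)$ with
$p\in\R^m$ and $z\in\R^s$. Order $\Gamma=\{0,\ldots,d-1\}^m$ componentwise, and call
$J\subseteq\Gamma$ \emph{admissible} if it is closed downwards and $|b|\le2d-1$ for all
$b\in J$.

\begin{lemma}\label{le:grid}
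Let $Y\subseteq\R^s$ be a closed set whose closure in $\PP^s$ is the zero set of a
non-negative form $G(x_0,z)$ of degree $2d$, where $G=0$ is allowed.
\begin{enumerate}
\item For admissible $J$, the cone $F(J\times Y)$ is a face of $M_{n,2d}$.
\item If $I\subseteq J$ are admissible and $J\setminus I$ has a least element $a$, then
$Q(F(I\times Y),F(J\times Y))$ is linearly isomorphic to
$P_{2d-|a|}((J\setminus I)\times Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in\N_0^m$ let $\pi_b(p)=\prod_{i=1}^m\prod_{j=0}^{b_i-1}(p_i-j)$. For
$c\in\N_0^m$, we have $\pi_b(c)>0$ if $b\le c$, and $\pi_b(c)=0$ otherwise.

(1) The zeros of the non-negative form
\[
  G(x_0,z)+\sum_{i=1}^m\prod_{j=0}^{d-1}(p_i-jx_0)^2
\]
are the points of $\Gamma\times Y$ and the points with $x_0=0$, $p=0$, $G(0,z)=0$.
The latter lie in the closure of $\{b\}\times Y$ for every $b$. Thus
$F(\Gamma\times Y)$ is a face. Let $J\ne\emptyset$, and add up the $\pi_b$ over the
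minimal elements $b$ of $\Gamma\setminus J$. These satisfy $|b|\le2d$. The
homogenization of the sum in degree $2d$ involves only $x_0$ and $p$. It is
non-negative on $\overline{\Gamma\times Y}$, and its zero set there is
$\overline{J\times Y}$. So $F(J\times Y)$ is a face of a face.

(2) Every polynomial of degree at most $2d$ can be written as
$f=\sum_b\pi_b(p)f_b(z)$ with $\deg f_b\le2d-|b|$. If $f$ vanishes on $I\times Y$,
then induction on $|b|$ shows that $f_b$ vanishes on $Y$ for all $b\in I$. On
$J\times Y$, only the terms with $b\in J\setminus I$ remain. Each of them is divisible
by $\pi_a$, so $f=\pi_ah$ on $J\times Y$ with $\deg h\le2d-|a|$. Conversely, every such
product vanishes on $I\times Y$. Since $\pi_a>0$ on $J\setminus I$, division by $\pi_a$
is the required isomorphism.
\end{proof}

We will use two switches. The first one serves for large degrees and the second one
for many variables. Let $Y_0\subseteq\R^3$ be the union of the circle
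$\{z_1^2+z_2^2=1,\ z_3=0\}$ and the two points $(2,0,\pm1)$.

\begin{lemma}\label{le:switches}
The following cones have a switch:
\begin{enumerate}
\item $P_{2r}(\{0,1,2,3\}\times\R)$ for every $r\ge2$,
\item $P_1(Y_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix distinct real numbers $\rho_1,\ldots,\rho_r$ with sum zero. Put
$R=\sum\rho_i^2>0$, $g(z)=\prod(z-\rho_i)$ and $\lambda=1+u$, where $|u|<1$. Define
\[
  w_u(h)=\sum_{y=0}^2\sum_{i=1}^rh(y,\rho_i)+\sum_{i=1}^{r-1}h(3,\lambda\rho_i)
\]
and
\[
  g_u(z)=\big((z-\lambda\rho_r)^2+(\lambda^2-1)R\big)\prod_{i=1}^{r-1}(z-\lambda\rho_i)^2 .
\]
Up to terms of degree at most $2r-3$, the product $\prod_{i=1}^r(z-\lambda\rho_i)^2$
equals $z^{2r}-\lambda^2Rz^{2r-2}$. Up to such terms, both $g_u$ and $g^2$ therefore
equal $z^{2r}-Rz^{2r-2}$. Hence
\[
  h(y,z)=g(z)^2+\tfrac16\,y(y-1)(y-2)\big(g_u(z)-g(z)^2\big)
\]
has degree at most $2r$. For $u>0$ it is non-negative on the four lines, and
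$w_u(h)=0$.

Now let $u<0$, and let $h$ be any element of the cone with $w_u(h)=0$. The
coefficient of $z^{2r-i}$ in $h$ is a polynomial in $y$ of degree at most $i$. Real
zeros of non-negative univariate polynomials are multiple, so $h(y,\cdot)=Ag^2$ for
$y=0,1,2$ with a common constant $A\ge0$. Thus the coefficients of $z^{2r}$,
$z^{2r-1}$ and $z^{2r-2}$ do not depend on $y$. The polynomial $h(3,\cdot)-Ag_u$
then has degree at most $2r-3$ and $r-1$ double zeros, so it is zero. Since
$g_u(\lambda\rho_r)<0$, we get $A=0$, and $h$ vanishes on all four lines.

(2) Put $\tau=1/\sqrt3+u$ and
$c=\big(\frac{1-\tau^2}{1+\tau^2},\frac{2\tau}{1+\tau^2},0\big)$. On affine functions,
$w_u(h)=(1+\tau^2)h(c)$ depends polynomially on $u$. The affine functions which are
non-negative on the circle and vanish at $c$ are
\[
  h=A(1-c_1z_1-c_2z_2)+\gamma z_3,\qquad A\ge0,\ \gamma\in\R .
\]
Such a function is non-negative at both points $(2,0,\pm1)$ if and only if
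$A(1-2c_1)\ge|\gamma|$. The claim follows because
$1-2c_1=(3\tau^2-1)/(1+\tau^2)$ has the sign of $u$ for small $|u|$.
\end{proof}

Let $\kappa(n,d)$ be the largest number $k$ for which $M_{n,2d}$ has a chain of faces
as in Theorem~\ref{th:chain}.

\begin{prop}\label{pr:count}
$(1)$ If $d\ge4$ and $2\le n\le2d-2$, then $\kappa(n,d)\ge B/336$.

$(2)$ If $d\ge2$ and $n\ge\max\{6,2d-1\}$, then $\kappa(n,d)\ge B/924$.
\end{prop}

\begin{proof}
(1) We apply Lemma~\ref{le:grid} with $m=n-1$ and $Y=\R$. Let
\[
  \Lambda=\{a\in\Gamma:\ 4\mid a_1,\ a_1\le d-4,\ |a|\le2d-4\}.
\]
To $a\in\Lambda$ attach the block of the four points $(a_1+j,a_2,\ldots,a_m)$,
$0\le j\le3$. List $\Lambda$ by non-decreasing $|a|$ and add the blocks one at a time.
This gives a chain of admissible sets. Indeed, if $b$ lies below a point in the block
of $a$, then rounding $b_1$ down to a multiple of four gives $b'\in\Lambda$ with
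$b'\le a$, and $b$ lies in the block of $b'$. By Lemmas~\ref{le:grid}
and~\ref{le:switches}(1), each $a\in\Lambda$ with even $|a|$ contributes a switch.
It remains to count these points.

Since $m\le2d-3$, the number of all $a\in\N_0^m$ with $|a|\le2d-4$ is
\[
  \binom{m+2d-4}{m}=B\prod_{i=1}^3\frac{2d-i}{m+2d-i}\ \ge\ \frac B8 .
\]
The fraction of them in which a given entry is at least $d$ equals
$\theta=\prod_{j=1}^m\frac{d-4+j}{2d-4+j}$. The factors with $j\le4$ are at most $1/2$,
and the others are at most $3/4$. Hence $m\theta\le1/2$, so at least $B/16$ of these
points lie in $\Gamma$.

Given such a point, lower $a_1$ to the largest multiple of four which is at most
$\min\{a_1,d-4\}$. If $|a|$ is then odd, which forces $m\ge2$, replace $a_2$ by
$|a_2-1|$. The result lies in $\Lambda$ and has even sum. The first operation has
fibers of size at most seven and the second one of size at most three. This gives at
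least $B/(16\cdot21)=B/336$ switches.

(2) We apply Lemma~\ref{le:grid} with $m=n-3$ and $Y=Y_0$. In $\PP^3$, the set $Y_0$ is
the common zero set of
\[
  z_2z_3,\qquad(z_1-2x_0)z_3,\qquad z_1^2+z_2^2-3z_3^2-x_0^2 .
\]
So we can take for $G$ the sum of their squares times $(x_0^2+\|z\|^2)^{d-2}$. Add the
points $a\in\Gamma$ with $|a|\le2d-1$ one at a time, by non-decreasing $|a|$. By
Lemmas~\ref{le:grid} and~\ref{le:switches}(2), each $a\in\Gamma$ with $|a|=2d-1$
contributes a switch.

To count these points, start from $b\in\N_0^{n-5}$ with $|b|=2d-1$. At most one entry
$b_i$ is at least $d$. If there is none, append $(0,0)$. Otherwise replace $b_i$ by
$d-1$ and append $(b_i-d,1)$. The result lies in $\Gamma$ and has sum $2d-1$. In the
second case, its first $n-5$ entries have sum at most $2d-2$, so at most two of them
equal $d-1$. The map thus has fibers of size at most two. Using $2d-1\le n$ and
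$n\ge6$, we see that the number of switches is at least
\[
  \frac12\binom{n+2d-7}{2d-1}=\frac B2\prod_{i=1}^5\frac{n-i}{n+2d-1-i}
  \ \ge\ \frac B2\prod_{i=1}^5\frac{6-i}{12-i}=\frac B{924}.\qedhere
\]
\end{proof}

Proposition~\ref{pr:count} leaves out seven pairs $(n,d)$ outside Hilbert's cases, all
with $n\le5$ and $d\le3$. For them, one switch will suffice.

\begin{lemma}\label{le:small}
We have $\kappa(n,3)\ge1$ for $n\ge2$ and $\kappa(n,2)\ge1$ for $n\ge3$.
\end{lemma}

\begin{proof}
In both cases we use a chain $\{0\}\subseteq F(X)$.

For $d=3$, let $X$ be the plane $\sum_{i\ge3}x_i^6=0$. We need a switch of the cone of
non-negative ternary sextics. Average such a sextic $f$ over the group generated by
the sign changes and the exchange of $x_1$ and $x_2$. The result is
$c(x_0^2,x_1^2,x_2^2)$, where $c(x,y,z)$ is a cubic form which is symmetric in $y,z$
and non-negative on $\R_+^3$. Every such cubic arises, and $c=0$ only if $f=0$. For
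$y+z=1$, the cubic forms which are symmetric in $y,z$ are exactly the functions
\[
  c=4yz\,c_0(x)+(y-z)^2c_1(x),\qquad\deg c_0\le3,\quad\deg(c_1-c_0)\le1 .
\]
Such a form is non-negative on $\R_+^3$ if and only if $c_0$ and $c_1$ are non-negative
on $\R_+$. Put
\[
  w_u(f)=c_0(0)+c_0(\tfrac12)+c_1(\tfrac12+u),\qquad|u|<\tfrac12 .
\]
For non-negative $f$, the equation $w_u(f)=0$ means that
\[
  c_0=Ax(x-\tfrac12)^2,\qquad c_1=A(x-\tfrac12-u)^2(x+2u)
\]
with $A\ge0$. Here $A>0$ is possible if and only if $u\ge0$.

For $d=2$, write $x,y,z,z'$ for $x_0,\ldots,x_3$, and let $X$ be the zero set of
$(zz')^2+\sum_{i\ge4}x_i^4$. It consists of two planes in $\PP^3$. Put
\[
  q=x^2+uy^2-yz,\qquad b=x^2+(y-z')(z'-uy),\qquad|u|<1 .
\]
Let $w_u$ be the sum of the evaluations at the following nine points. In the plane
$z'=0$, take $(x,y,z)=(j,1,j^2+u)$ for $j=0,\pm1,\pm2$. The only conic through these
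points is $q$. In the plane $z=0$, take $(x,y,z')=(\pm1,0,1)$, $(0,1,1)$, $(0,1,u)$.
The conics through these points are spanned by $b$ and $xy$.

For $u>0$, the quartic $q^2+b^2-(x^2-uy^2)^2$ restricts to $q^2$ on the first plane and
to $b^2+4ux^2y^2$ on the second one. It is thus non-negative on $X$ and a zero of
$w_u$. Now let $u<0$, and let $f$ be non-negative on $X$ with $w_u(f)=0$. Non-negative
ternary quartics are sums of squares \cite{Hi}. So $f$ restricts to $Aq^2$ and to
$\alpha b^2+2\beta bxy+\gamma x^2y^2$, where $A,\gamma\ge0$. On the common line we get
\[
  A(x^2+uy^2)^2=\alpha(x^2-uy^2)^2+2\beta xy(x^2-uy^2)+\gamma x^2y^2 .
\]
Hence $\alpha=A$, $\beta=0$ and $\gamma=4uA$. This forces $A=0$, so $f$ vanishes on $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $d\ge4$ or $n\ge6$, then one of the two parts of Proposition~\ref{pr:count} applies
and gives $\kappa(n,d)\ge B/924$. Otherwise $B\le\binom94=126$, and the same inequality
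follows from Lemma~\ref{le:small}. Theorem~\ref{th:chain} completes the proof.
\end{proof}

\subsection*{Hilbert's cases}

In the remaining cases no case distinction is needed, and the identity
\eqref{eq:quartic} has the following optimal extension.

\begin{thm}\label{th:hilbert}
Let $n=1$, $d=1$ or $(n,d)=(2,2)$. The least number $q$ of polynomials $g_i$ with
\[
  M_{n,2d}=(C_{\sonc}(2d))^*\cap\{v:g_1(v)\ge0,\ldots,g_q(v)\ge0\}
\]
is $N-2=\binom{n+d}{n}-2$.
\end{thm}

The lower bound reduces to the known fact that an orthant cannot be described by fewer
inequalities than its dimension (see \cite{Br,GH}).

\begin{proof}
By Hilbert's theorem, $v\in M_{n,2d}$ if and only if the $N\times N$ matrix
$H(v)=(v_{\alpha+\beta})_{|\alpha|,|\beta|\le d}$ is positive semidefinite. This holds
if and only if, for $1\le i\le N$, the sum of its principal minors of order $i$ is
non-negative. The principal minors of orders one and two are non-negative on
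$(C_{\sonc}(2d))^*$ by \eqref{eq:dual}. So $N-2$ inequalities suffice.

For the converse, let $\xi_1=(1,\ldots,1)$, and let $\xi_2$ consist of $n$ distinct
primes. Choose $\xi_3,\ldots,\xi_N\in\R^n$ such that the vectors
$(\xi_j^\alpha)_{|\alpha|\le d}$, $1\le j\le N$, form a basis of $\R^N$, and put
\[
  \varphi(y)=\Big(1+\xi_2^\alpha+\sum_{j=3}^Ny_j\xi_j^\alpha\Big)_{\alpha\in\mathcal{A}} .
\]
The numbers $\log\xi_2^\alpha$ are distinct and linear in $\alpha$, and
$\tau\mapsto\log(1+e^\tau)$ is strictly convex. Hence $\varphi(0)$ satisfies all
inequalities in \eqref{eq:dual} strictly, and $\varphi(y)\in(C_{\sonc}(2d))^*$ for small
$y$. The matrix $H(\varphi(y))$ is congruent to the diagonal matrix with entries
$1,1,y_3,\ldots,y_N$. So the inequalities $g_i(\varphi(y))\ge0$ hold simultaneously near
exactly one $\sigma\in\{\pm1\}^{N-2}$. Lemma~\ref{le:fan} gives $q\ge N-2$.
\end{proof}

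\section{The primal SONC cone}\label{se:primal}

The SONC cone is second-order cone representable \cite{Av}, and its algebraic boundary
was described by Forsg{\aa}rd and de Wolff \cite{FdW}. Although its dual is basic,
Theorem~\ref{th:chain} shows that a quantifier-free description of the cone itself needs
many cases when $n$ and $d$ are large.

\begin{thm}\label{th:primal}
For $n\ge1$ and $d\ge2$, we have $t(C_{\sonc}(2d))\ge(3/2)^k$ with
$k=\binom{n+d-3}{n-1}$.
\end{thm}

\begin{proof}
Write $x=(p,z)\in\R^{n-1}\times\R$. Let $a(1),\ldots,a(k)$ be the points
$a\in\N_0^{n-1}$ with $|a|\le d-2$, in increasing lexicographic order. Let $W$ be the
space of all polynomials
\[
  f=\sum_{j=1}^kp^{2a(j)}f_j(z),\qquad f_j\in\myspan\{1,z^2,z^4\},
\]
and put $K=C_{\sonc}(2d)\cap W$. Then $t(C_{\sonc}(2d))\ge t(K)$. Let $E$ be the cone from
Example~\ref{ex:quartic}. The elements of $p^{2a(j)}E$ are non-negative and supported on
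a circuit, so they lie in $K$. Thus the closed, pointed, semialgebraic cone $K$ spans $W$.

Let $F_j=\{f\in K:f_i=0\text{ for }i>j\}$. For $f\in F_j$ we have $f_j\in E$, because the
lexicographically leading coefficient of a non-negative polynomial $f(\cdot,z)$ cannot
be negative. So $f\mapsto f_j$ maps $F_j$ onto the pointed cone $E$, and its kernel on
$\myspan F_j$ is $\myspan F_{j-1}$. It follows that $F_{j-1}$ is a face of $F_j$ and that
$Q(F_{j-1},F_j)$ is isomorphic to $E^*$. By Example~\ref{ex:quartic}, all $k$ steps of the
chain $\{0\}=F_0\subseteq\cdots\subseteq F_k=K$ have a switch, and
Theorem~\ref{th:chain} applies.
\end{proof}

The same proof gives this bound for the cones of sums of squares and of non-negative
polynomials of degree at most $2d$.

\section{Final remarks and open questions}

Outside Hilbert's cases, Corollary~\ref{co:main} determines $\log t(M_{n,2d})$ only up to a
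polynomial. Our lower bound for it has order $D$ when $n$ is proportional to $d$. It has
order $d^{\,n-1}$ for fixed $n$ and order $n^{2d-1}$ for fixed $d$, whereas $D$ then has order
$d^{\,n}$ and $n^{2d}$. We do not know whether $t(M_{n,2d})\ge2^{cD}$ holds with an absolute
constant $c>0$ in all these cases. We have not tried to optimize the constant $924$, and for
ternary sextics and quaternary quartics our argument gives only $t\ge2$.

We have considered only the full support $\mathcal{A}$, while the dual SONC cone in \cite{DNT}
is defined for any finite support. Theorem~\ref{th:chain} is available there as well. It
would be interesting to characterize the supports for which finitely many polynomial
inequalities cut the moment cone out of the dual SONC cone, and those for which a single
inequality does so, as in \eqref{eq:quartic}.

\end{document}
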